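# Geometric Flow Cuts: A Max-Flow Min-Cut Theorem for Information Flow in LLM Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

An LLM agent passes information between model calls as sampled text, so guarantees for single calls are useful only if they compose. Geometric Information Flow (GIF) scores a call by its Fisher geometry, but its guarantee covers one call and infinitesimal perturbations. We determine what uniform bounds on this geometry imply for an entire workflow whose sources may be replaced arbitrarily. The answer is a minimum cut in which taint passes through a square root at every sampling step. The cut bounds both confidentiality and integrity flow on every acyclic workflow. It is optimal for integrity, and for confidentiality under joint matrix bounds, up to a factor independent of the workflow and an additive term depending only on its graph. In particular, scores do not multiply along a trajectory. If each call emits $m$ tokens and has score at most $\gamma^2$, then $\Theta(\gamma^4m)$ nats can survive for $\exp(\Theta(\gamma^4m))$ calls. Rapid decay of taint is guaranteed only below $\gamma\asymp m^{-1/4}$.

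## 1 Introduction

Agents summarize documents, write plans, and hand notes to other agents before they act. A secret or an injected instruction can therefore reach an action through intermediate text that no outside observer sees. Information Flow Control (IFC) must follow these indirect flows without treating everything downstream of a source as fully tainted.

GIF (Storek et al., 2026) gives a quantitative account of one model call. It pulls the Fisher metric of the output back to the input embeddings and replaces the call by a Gaussian channel with the same local geometry. That work leaves two questions open. Its soundness theorem does not cover discrete substitutions, and it does not compose flows through generated intermediate state.

The Gaussian surrogate suggests multiplying scores along each path, since this rule is sound for Gaussian channels. We show that it fails for sampled tokens, even when the scores are bounded at every point of embedding space. Consider a long chain of $n$ calls. Each emits $m$ independent tokens embedded at $\pm1$, and each has total GIF influence at most $\gamma^2\le 1/4$.

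| Composition rule | Order of the flow bound | Status |
|---|---|---|
| Multiply the scores | $\gamma^{2n}m$ | Unsound |
| Use the weakest link | $\gamma^2m$ | Sound but loose |
| Geometric flow cut | $\gamma^4m$ | Sound, and attained when $\gamma^4m\gg\log n$ |

The cause is a mismatch of scales. Changing the bias of a token by $\beta$ costs about $\beta^2$ nats, but changes the sampled token with probability about $\beta$. The next call sees the second quantity, so each sampling step takes a square root.

Our contributions are: (1) a composition rule that is sound for all discrete substitutions and all acyclic workflows; (2) matching lower bounds on every graph, with multiplicative constants independent of its size and depth; and (3) the threshold at which taint stops decaying along a chain, together with the amount and lifetime of what survives.

## 2 Geometric Flow Cuts

This section defines workflows, gives the composition rule, and states the main theorem. Appendices B and C contain the full proofs. Logarithms are natural, and $c,C>0$ denote universal constants.

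### 2.1 Setup and Certificates

A *workflow* is a finite directed acyclic graph. Nodes without parents are *sources*, and the other $n$ nodes are *calls*. A nonempty set $O$ of calls, the *sinks*, is observed. Fixed context is treated as part of the calls. Each node $u$ takes finitely many values and has a Euclidean embedding $e_u$, scaled to have diameter at most 1.

Call $v$ reads the embeddings $z=(z_u)_{u\to v}$ of its parents and samples a message $Y_v\sim P_v(z)$. The message consists of $m_v$ fixed-length *segments*, which are independent given $z$. Each segment is generated autoregressively. Thus $m_v=1$ allows arbitrary autoregressive dependence, while larger values describe independent samples or parallel decoding. The embedding $e_v$ concatenates segment embeddings, each of squared diameter at most $1/m_v$.

**Assumption 2.1 (Regularity).** On the convex hull of its possible inputs, each next-token law $\pi(\cdot\mid z,\text{prefix})$ is continuously differentiable in $z$ and satisfies
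$$\pi(\cdot\mid z,\text{prefix})\le e^B\,\pi(\cdot\mid z',\text{prefix})\qquad\text{for all }z,z'.$$

The inequality holds for a softmax whose logits lie in a fixed interval of length $B/2$.

Let $M_v(z,y)$ be the Fisher information matrix of the next-token law with respect to $z$, summed over the positions of the message $y$. For a softmax head, each summand is GIF's pullback $J^\top W^\top F_{\rm sm}WJ$.

Given numbers $a_{uv}>0$ on the edges, we consider two kinds of *certificate*. Each must hold for every $y$ and every $z$ in the hull.

- An **edge certificate** bounds the trace of the $u$-th diagonal block of $M_v$ by $a_{uv}$. This trace is GIF's influence score for the span $u$. We set $D_v(t):=\big(\sum_{u\to v}\sqrt{a_{uv}t_u}\big)^2$.
- A **joint certificate** states that $M_v\preceq\bigoplus_{u\to v}a_{uv}I$. We set $D_v(t):=\sum_{u\to v}a_{uv}t_u$.

In both cases $D_v$ is nondecreasing, concave, and homogeneous of degree one, and
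$$\delta^\top M_v(z,y)\,\delta\le D_v\big((\|\delta_u\|^2)_u\big).\tag{1}$$
For edge certificates, Eq. 1 is the triangle inequality for the seminorm defined by $M_v$.

Write $\mathcal L_x$ for the law of the sink messages $Y_O$ when the sources equal $x$. We measure confidentiality and integrity flow by
$$\mathrm{Conf}:=\sup_{\text{laws of }X}I(X;Y_O),\qquad \mathrm{Int}:=\max_{x,x'}D_{\rm KL}(\mathcal L_x\|\mathcal L_{x'}).$$
The first is the leakage under the worst prior. The second limits an attacker's control: an event that some source text produces with probability $3/4$ has probability at least $\exp(-\frac43(\mathrm{Int}+\log2))$ under every source text.

### 2.2 From Scores to Taint

Put $\psi_v(D):=\min\{1,\sqrt{D/m_v}\}$. For a set $S$ of calls containing $O$, define taint levels in topological order by
$$t^S_v:=\begin{cases}1&v\text{ is a source},\\ 0&v\in S,\\ \psi_v(D_v(t^S))&\text{otherwise.}\end{cases}$$
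A taint level represents the fraction of a message that changes when the sources change. A call outside $S$ passes its taint on. A call in $S$ absorbs its taint and is charged $D_v(t^S)$ nats. The *geometric flow cut* is the least total charge:
$$\boxed{\mathrm{Cut}:=\min_{S\supseteq O}\ \sum_{v\in S}D_v(t^S).}\tag{2}$$

Any one choice of $S$ is evaluated in time linear in the graph. For joint certificates, $\mathrm{Cut}$ is at most the ordinary minimum edge cut with capacities $a_{uv}$, because $t^S\le1$.

### 2.3 Soundness and Optimality

Fix the graph, the sinks, the numbers $m_v$ and $a_{uv}$, and the kind of certificate. An *instance* is any choice of vocabularies, segment lengths, embeddings, and models that meets these data and Assumption 2.1. Let $N$ be the number of directed source-to-sink paths.

**Theorem 2.2 (Max-flow min-cut theorem for GIF).**

*(a) Every instance satisfies*
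$$\mathrm{Conf}\le\mathrm{Int}\le\tfrac{B+2}{4}\,\mathrm{Cut}.$$

*(b) For either kind of certificate, some instance with $B=\log3$ satisfies*
$$\mathrm{Int}\ge c\,\mathrm{Cut}-Cn\log(2n).$$

*(c) For joint certificates, some instance with $B=\log3$ satisfies*
$$\mathrm{Conf}\ge c\,\mathrm{Cut}-CN\log(2nN).$$

Multiplying all $a_{uv}$ and $m_v$ by an integer multiplies $\mathrm{Cut}$ by that integer and leaves the additive terms unchanged. In this long-message regime, with $B\ge\log 3$ fixed, Eq. 2 therefore determines the worst-case flow up to a constant factor. No sound analysis that sees only these data can improve on it by more.

Part (a) couples two runs of the workflow, forces them to agree on $S$, and pays for this agreement in relative entropy. Part (b) builds calls that amplify their inputs' distance from a typical set. Suppressing the resulting signal then requires a large deviation at every call of some cut.

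Part (c) has three steps. We first represent each square root as the probability that a random set meets a given set, which unfolds the workflow into an ordinary capacitated graph. We then route independent pieces of a secret along a maximum flow in that graph. Finally, a Lipschitz extension turns the routing into calls that satisfy the certificates everywhere.

Each construction loses a constant factor at every call. These losses do not accumulate, because every later call takes their square root.

## 3 Consequences for Long Trajectories

Consider one source followed by a chain of $n$ calls, of which only the last is observed. Each call has $m$ segments and score bound $a\le m$. Set $\Gamma:=a^2/m$. In the units of § 1, $a=4\gamma^2m$ and $\Gamma=16\gamma^4m$.

### 3.1 Do scores multiply along a chain?

They do for Gaussian messages. Suppose each call outputs $f(z)+\mathcal N(0,I_m)$ with $f$ being $\gamma$-Lipschitz. Using the same noise in two runs until the last call gives $\mathrm{Int}\le2m\gamma^{2n}$ for sources in $\{\pm1\}^m$. A very small model breaks this rule for tokens.

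**Example 3.1.** Let $0<\beta\le1/2$. For $z\in[-1,1]^m$, form the averages
$$p=\frac1m\sum_i\sin\frac{\pi z_i}{2},\qquad q=\frac1m\sum_i\cos^2\frac{\pi z_i}{2}.$$
Emit $m$ independent signs with common mean
$$\mu(z)=\beta\,\mathrm{clip}_{[-1,1]}(2p/\beta)\,(1-q/\beta)_+.$$
This needs only tokenwise features, one uniform attention head, and a readout.

We have $\|\nabla p\|=\frac\pi2\sqrt{q/m}$ and $\|\nabla q\|\le\pi\sqrt{q/m}$. Since $\mu=0$ when $q\ge\beta$, it follows that $\|\nabla\mu\|\le2\pi\sqrt{\beta/m}$. The total influence is therefore at most $\frac43m\|\nabla\mu\|^2\le53\beta$ wherever it is defined. Smoothing the corners preserves this bound.

On actual tokens, $q=0$ and $p$ is the average token. If $p\ge\beta/2$, Hoeffding's inequality shows that the next average is also at least $\beta/2$, except with probability $e^{-\beta^2m/8}$. The same holds with signs reversed. One bit thus survives for exponentially many calls, however small the fixed score is.

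### 3.2 When does taint die out?

Let $\Delta:=\max_{x,x'}\mathrm{TV}(\mathcal L_x,\mathcal L_{x'})$. Let $n_0=O(\log\log(4m/a))$ be the least positive integer with $(m/a)^{2^{1-n_0}}\le2$.

**Theorem 3.2 (Persistence threshold).** *Every instance of the chain satisfies:*

*(i) $\mathrm{Int}\le\frac{B+2}4\,\Gamma\,(m/a)^{2^{1-n}}$;*

*(ii) $\Delta\le\frac12\sqrt a\;\Gamma^{(n-1)/4}$;*

*(iii) $\Delta\le\exp\big(-\frac12\lfloor n/n_0\rfloor e^{-(B+2)\Gamma/2}\big)$.*

*(iv) Conversely, if $\Gamma\ge C$ and $n\le e^{c\Gamma}$, some instance has $\mathrm{Conf}\ge c\Gamma$. Its segments are single binary tokens, and its Fisher pullbacks have rank at most one and trace at most $a$.*

For $\Gamma<1$, taint decays geometrically. For large $\Gamma$, order $\Gamma$ nats can survive for $e^{\Theta(\Gamma)}$ calls. Neither the amount nor, up to the factor $n_0$, the lifetime can be larger. Part (iv) satisfies both kinds of certificate, so it applies to GIF's own trace score.

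### 3.3 Can the product rule be restored?

It can, by adding noise to the embeddings after sampling.

**Proposition 3.3.** *Suppose independent $\mathcal N(0,I/m)$ noise is added to each embedded message before the next call reads it. Suppose also that Assumption 2.1 and the certificates hold on the whole embedding space. Then*
$$\Delta\le\tfrac12\sqrt a\,(2a/m)^{(n-1)/2}.$$

The guaranteed range of geometric decay grows from $a<\sqrt m$ to $a<m/2$.

### 3.4 What is not covered?

Certificates must hold throughout the hull, and we do not show how to verify them for a trained model. Scores at observed prompts cannot replace them: the score in Example 3.1 vanishes at every actual prompt.

The lower-bound models are constructed rather than trained, and we have not optimized constants. The path count $N$ in Theorem 2.2(c) can be exponential in the depth. We do not prove part (c) for edge certificates beyond chains, or give a polynomial-time algorithm for the minimum in Eq. 2.

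## 4 Related Work

**Traditional IFC.** Lattice-based IFC goes back to Denning (1976). McCamant & Ernst (2008) bound the leakage of a program by an ordinary minimum cut in its data-flow graph. In Eq. 2, the charge for an edge also depends on how much taint survives the preceding sampling steps.

**Agentic IFC.** System-level defenses propagate labels around model calls (Costa et al., 2025; Debenedetti et al., 2025). GIF and Sightline (Xu et al., 2026) analyze individual calls, and Sightline shows that a small score at one prompt does not certify the absence of flow. Asif & Mohammadi Amiri (2026) bound cumulative leakage in sequential pipelines from per-agent mutual-information constraints. We start from Fisher geometry, treat arbitrary acyclic graphs, and prove matching lower bounds.

**Information Contraction in Networks.** The closest general bounds are those of Evans & Schulman (1999) and Polyanskiy & Wu (2015); Makur & Singh (2025) treat maximal leakage. The percolation bound of Polyanskiy and Wu uses a contraction coefficient for each node and does not use the embedding. A call with score $a\gg1$ can have coefficient $1-e^{-\Omega(a)}$, in which case that bound gives no substantial decay for $e^{\Omega(a)}$ steps. Theorem 3.2 gives geometric decay for every $a<\sqrt m$. Avestimehr et al. (2011) approximate the capacity of Gaussian relay networks by log-determinant cuts. Theorem 2.2 is an analogous statement for discrete messages and Fisher-constrained relays.

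**Sources of the Techniques.** The upper bound combines coordinatewise coupling (Marton, 1986) with the auxiliary-process method of privacy amplification by iteration and shifted composition (Feldman et al., 2018; Altschuler & Chewi, 2023). It is classical that nonconvex Lipschitz functions on the discrete cube can fluctuate at scale $m^{1/4}$ (see Ledoux & Talagrand, 1991). Restoring a signal by redundancy goes back to von Neumann (1956). Our random-set representation is a form of the subordination argument of Schoenberg (1938). The Poincaré inequality behind Proposition 3.3 is of the type proved by Bardet et al. (2018). To our knowledge, the cut formula, its optimality, and the persistence threshold are new.

## 5 Conclusion

Fisher bounds on individual calls give global guarantees for a whole agent, but they do not compose as their Gaussian surrogates do. Sampling takes a square root of the taint at each step. The resulting minimum cut is sound for arbitrary source text and, in the senses of Theorem 2.2, is the best bound that the certificates support.

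## References

J. Altschuler and S. Chewi. Shifted composition I: Harnack and reverse transport inequalities. arXiv:2311.14520, 2023.

S. Asif and M. Mohammadi Amiri. Information-theoretic privacy control for sequential multi-agent LLM systems. arXiv:2603.05520, 2026.

A. S. Avestimehr, S. Diggavi, and D. Tse. Wireless network information flow: A deterministic approach. *IEEE Trans. Inf. Theory*, 2011.

J.-B. Bardet, N. Gozlan, F. Malrieu, and P.-A. Zitt. Functional inequalities for Gaussian convolutions of compactly supported measures. *Bernoulli*, 2018.

L. Birgé and P. Massart. Minimum contrast estimators on sieves. *Bernoulli*, 1998.

M. Costa et al. Securing AI agents with information-flow control. arXiv:2505.23643, 2025.

E. Debenedetti et al. Defeating prompt injections by design. arXiv:2503.18813, 2025.

D. Denning. A lattice model of secure information flow. *Commun. ACM*, 1976.

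W. Evans and L. Schulman. Signal propagation and noisy circuits. *IEEE Trans. Inf. Theory*, 1999.

V. Feldman, I. Mironov, K. Talwar, and A. Thakurta. Privacy amplification by iteration. *FOCS*, 2018.

L. Ford and D. Fulkerson. Maximal flow through a network. *Canad. J. Math.*, 1956.

M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

A. Makur and J. Singh. Bounds on maximal leakage over Bayesian networks. arXiv:2512.04955, 2025.

K. Marton. A simple proof of the blowing-up lemma. *IEEE Trans. Inf. Theory*, 1986.

S. McCamant and M. Ernst. Quantitative information flow as network flow capacity. *PLDI*, 2008.

Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025, 2015.

I. J. Schoenberg. Metric spaces and completely monotone functions. *Ann. Math.*, 1938.

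A. Storek, N. Holzer, Z. Zhang, and S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

J. von Neumann. Probabilistic logics and the synthesis of reliable organisms from unreliable components. In *Automata Studies*, 1956.

Z. Xu, Y. Li, R. Feng, and H. Shen. Sightline: Calibrated data-flow summaries for LLM-integrated applications. arXiv:2611.26221, 2026.

## A Information-Theoretic Preliminaries

Besides the chain rule, data processing, and the Chernoff–Hoeffding bounds, we use the following standard facts.

**Fisher information.** Let $p_\lambda$, $0\le\lambda\le1$, be a continuously differentiable path of laws with fixed finite support and Fisher information $\mathcal I(\lambda)$. Then
$$\Big\|\frac{d}{d\lambda}\sqrt{p_\lambda}\Big\|^2=\frac{\mathcal I(\lambda)}4,\qquad \Big|\frac d{d\lambda}\mathbb E_{p_\lambda}g\Big|\le\sqrt{\mathcal I(\lambda)\,\mathrm{Var}_{p_\lambda}g}.\tag{3}$$
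In particular, $\mathrm{TV}(p_0,p_1)\le\frac12\int_0^1\sqrt{\mathcal I}$. The Fisher information of an autoregressive string is the expected sum of its next-token Fisher informations.

**Divergences.** If $p\le e^Bq$, then (Birgé & Massart, 1998)
$$D_{\rm KL}(p\|q)\le(B+2)\,\|\sqrt p-\sqrt q\|^2.\tag{4}$$
For any laws $p,q$ and any event $E$,
$$D_{\rm KL}(p\|q)\ge p(E)\log\frac1{q(E)}-\log2,\qquad \mathrm{TV}(p,q)\le1-\tfrac12e^{-D_{\rm KL}(p\|q)}.\tag{5}$$

**Fano's inequality.** If $X$ is uniform on $K$ values and can be recovered from $Y$ with probability at least $3/4$, then $I(X;Y)\ge\frac34\log K-\log2$.

**Extension.** A Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant (Kirszbraun, 1934).

**Flows.** In a finite directed graph with vertex capacities, the maximum total flow along source-to-sink paths equals the minimum capacity of a vertex set meeting all those paths (Ford & Fulkerson, 1956).

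## B Geometric Flow Cuts: Full Proofs

Fix a topological order of the workflow.

### B.1 Soundness

**Lemma B.1 (One call).** *For inputs $z,z'$ of $v$, let $D=D_v((\|z_u-z'_u\|^2)_u)$. Then*
$$D_{\rm KL}(P_v(z)\|P_v(z'))\le\tfrac{B+2}4D.$$
*Moreover, these two laws have a coupling with $\mathbb E\|e_v(Y)-e_v(Y')\|^2\le\psi_v(D)$.*

*Proof.* Let $\delta=z'-z$ and $z_\lambda=z+\lambda\delta$. Fix a message $y$. By Eq. 4, Eq. 3, and Cauchy–Schwarz, the sum of the next-token divergences along $y$ is at most
$$\frac{B+2}4\int_0^1\delta^\top M_v(z_\lambda,y)\,\delta\,d\lambda\le\frac{B+2}4D.$$
Averaging over $y\sim P_v(z)$ proves the first claim.

Let $\mathcal I_j(\lambda)$ be the Fisher information of segment $j$ along this path. By Eq. 1, $\sum_j\mathcal I_j(\lambda)\le D$. Couple the segments independently, each by a maximal coupling. A differing segment contributes at most $1/m_v$ to the squared distance. The expected squared distance is therefore at most
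$$\frac1{2m_v}\int_0^1\sum_j\sqrt{\mathcal I_j(\lambda)}\,d\lambda\le\frac12\sqrt{D/m_v}.$$
It is also at most 1. □

*Proof of Theorem 2.2(a).* Fix $x,x'$ and $S\supseteq O$. We define two laws $\mathbb Q,\mathbb Q'$ on pairs of runs $(Y,Y')$. Under both, the sources of the two runs are $x$ and $x'$. At a call $v$, let $z,z'$ be the inputs in the two runs.

- If $v\notin S$, both laws draw $(Y_v,Y'_v)$ from the coupling of Lemma B.1.
- If $v\in S$, both set $Y_v=Y'_v$. The common value is drawn from $P_v(z)$ under $\mathbb Q$ and from $P_v(z')$ under $\mathbb Q'$.

Under $\mathbb Q$, $Y$ is a true run on $x$. Under $\mathbb Q'$, $Y'$ is a true run on $x'$. Since $Y_O=Y'_O$ always, data processing and the chain rule give
$$D_{\rm KL}(\mathcal L_x\|\mathcal L_{x'})\le D_{\rm KL}(\mathbb Q\|\mathbb Q')=\sum_{v\in S}\mathbb E_{\mathbb Q}\,D_{\rm KL}(P_v(z)\|P_v(z')).$$

Let $\bar t_u=\mathbb E_{\mathbb Q}\|e_u(Y_u)-e_u(Y'_u)\|^2$. This is at most 1 at sources and is 0 on $S$. At the other calls, Lemma B.1 and Jensen's inequality give $\bar t_v\le\psi_v(D_v(\bar t))$. By induction, $\bar t\le t^S$. Lemma B.1 and Jensen's inequality now bound the displayed sum by $\frac{B+2}4\sum_{v\in S}D_v(t^S)$. Minimizing over $S$ bounds $\mathrm{Int}$.

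Finally, $I(X;Y_O)\le\mathbb E\,D_{\rm KL}(\mathcal L_X\|\mathcal L_{x'})\le\mathrm{Int}$ for any fixed $x'$. □

### B.2 Tools for the Lower Bounds

**Lemma B.2 (Losses do not accumulate).** *Let $S\supseteq O$, let $0<\eta\le1$, and let $v$ be a call. Suppose numbers $t_u\ge0$ are given at the nodes preceding $v$. Suppose $t_u\ge\eta$ at sources and $t_u\ge\eta\,\psi_u(D_u(t))$ at calls outside $S$. Then $D_v(t)\ge\eta^2D_v(t^S)$.*

*Proof.* We show by induction that $t_u\ge\eta^2t^S_u$. This is immediate at sources and on $S$. For $0\le\theta\le1$ we have $\psi_u(\theta D)\ge\sqrt\theta\,\psi_u(D)$. Hence, at any other call,
$$t_u\ge\eta\,\psi_u\big(\eta^2D_u(t^S)\big)\ge\eta^2t_u^S.$$
Monotonicity and homogeneity of $D_v$ finish the proof. □

**Messages with a prescribed mean.** Given $m,k,L$ and $\mu\in\mathbb R^k$ with $\|\mu\|_\infty\le\frac12\sqrt{mL}$, define a law $G_\mu$ on messages with $m$ independent segments. Each segment begins with a *payload* of $kL$ independent signs, where sign $(i,l)$ has mean $\mu_i/\sqrt{mL}$. It ends with the products of all subsets of the payload.

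If $\ell=kL+2^{kL}$ is the segment length, embed each sign $b$ as $b/(2\sqrt{m\ell})$. Segments then have squared diameter at most $1/m$. Distinct payloads differ in half of their subset products, so their segments are at squared distance at least $1/(4m)$.

The products are determined by the prefix and contribute no Fisher information. A sign with mean $\theta\in[-\frac12,\frac12]$ has Fisher information $1/(1-\theta^2)\le\frac43$. Thus a call $z\mapsto G_{\mu(z)}$ with smooth $\mu$ satisfies Assumption 2.1 with $B=\log3$, and
$$M(z,y)\preceq\tfrac43\,J_\mu(z)^\top J_\mu(z),\tag{6}$$
where $J_\mu$ is the Jacobian of $\mu$.

Our maps $\mu$ will be bounded and Lipschitz on the whole input space. Convolution with a narrow smooth kernel preserves their sup-norm and Lipschitz bounds. It changes the finitely many transition probabilities by arbitrarily little and preserves their supports. Both flows are continuous under such changes, so it suffices to prove the lower bounds for Lipschitz maps.

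**Lemma B.3 (Separated tests).** *There is a universal $c_0\in(0,1)$ with the following property. For every $m$, every finite $F\subset\mathbb R^k$, and all large $L$, there are sets of messages $\mathcal T(\mu,\nu)$, indexed by distinct $\mu,\nu\in F$, such that:*

*(i) $G_\mu(\mathcal T(\mu,\nu))\ge1-e^{-c_0\|\mu-\nu\|^2}$. If $k=1$ and $\mu>\nu$, the same bound holds under $G_{\mu'}$ for every admissible $\mu'\ge\mu$.*

*(ii) If $y\in\mathcal T(\mu,\nu)$ and $y'\in\mathcal T(\nu,\mu)$, then*
$$\|e(y)-e(y')\|^2\ge c_0\min\{1,\|\mu-\nu\|/\sqrt m\}.$$

*Proof.* Let $h=\|\mu-\nu\|/\sqrt m$. For a segment, let $Z_i$ be $L^{-1/2}$ times the sum over $l$ of its signs $(i,l)$. Under $G_\mu$, the vector $Z$ converges in law to $\mathcal N(\mu/\sqrt m,I)$ as $L\to\infty$.

Say that the segment *votes for* $\mu$ if $Z$ is strictly closer to $\mu/\sqrt m$ than to $\nu/\sqrt m$. The probability $p_L$ that it does not tends to $p=\Phi(-h/2)$, where $\Phi$ is the standard normal distribution function. We have $\frac12-p\ge0.19\min\{1,h\}$ and $p\le e^{-h^2/8}$.

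Set $\bar p=\frac12(p+\frac12)$. Let $\mathcal T(\mu,\nu)$ be the event that at most $\bar pm$ segments do not vote for $\mu$. By Pinsker's inequality and Eq. 5, the binary divergence satisfies
$$\mathrm{kl}(\bar p\|p)\ge\max\Big\{\tfrac12\big(\tfrac12-p\big)^2,\ \tfrac{h^2}{32}-\log2\Big\}\ge c\,h^2.$$
For large $L$, we therefore have $p_L<\bar p$ and $\mathrm{kl}(\bar p\|p_L)\ge ch^2/2$ for all of the finitely many pairs. Chernoff's bound proves the first claim of (i). When $k=1$ and $\mu>\nu$, the event is increasing in the payload signs, which proves the second.

For (ii), there are at least $(1-2\bar p)m=(\frac12-p)m$ segment positions at which $y$ votes for $\mu$ and $y'$ votes for $\nu$. The payloads differ at each of them, and each contributes at least $1/(4m)$. □

### B.3 Integrity Lower Bound

*Proof of Theorem 2.2(b).*

**Step 1: Construct the calls.** Choose an integer $\rho\ge1$ with $\sum_{j\ge\rho}e^{-c_0j^2}\le1/(4n)$ and $\rho^2\le C\log(2n)$. For each call $v$, apply Lemma B.3 with $m=m_v$, $k=1$, and
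$$F_v=\{0\}\cup\{j\in\mathbb Z:\rho\le j\le\sqrt{D_v(\mathbf 1)}\},$$
taking $L\ge D_v(\mathbf 1)$. Let $A_v=\bigcap_{j\in F_v\setminus\{0\}}\mathcal T_v(0,j)$, where an empty intersection contains all messages. Then $G_0(A_v)\ge1-1/(4n)$.

Give each source $u$ two values $x_u,x'_u$ at distance 1, and let $A_u=\{x_u\}$. Call $v$ samples from $G_{\mu_v(z)}$, where
$$r_u=\min\{1,\mathrm{dist}(z_u,e_u(A_u))\},\qquad \mu_v(z)=\tfrac12\sqrt{D_v(r^2)},\qquad r^2=(r_u^2)_u.$$

The map $r\mapsto\sqrt{D_v(r^2)}$ is a weighted $\ell_1$ or $\ell_2$ norm, and each $r_u$ is 1-Lipschitz. Hence
$$|\mu_v(z)-\mu_v(z')|^2\le\tfrac14D_v\big((\|z_u-z'_u\|^2)_u\big).$$
In the joint case, Eq. 6 gives the certificate directly. In the edge case, $\|\nabla_u\mu_v\|^2\le a_{uv}/4$. Since $\mu_v$ is scalar, the $u$-th block of $M_v$ has trace at most $a_{uv}/3$.

**Step 2: Run on $x$.** Let $E$ be the event that $Y_v\in A_v$ for every sink $v$. If every parent $u$ of a call lies in $A_u$, that call has mean 0. A union bound gives $\mathcal L_x(E)\ge3/4$.

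**Step 3: Run on $x'$.** Say that $v$ *fails* if $\mu_v<\rho$, or if $\mu_v\ge\rho$ and $Y_v\notin\mathcal T_v(\lfloor\mu_v\rfloor,0)$. When $\mu_v\ge\rho$, we have $\lfloor\mu_v\rfloor\in F_v$ and $\lfloor\mu_v\rfloor\ge\mu_v/2$. By Lemma B.3(i),
$$\Pr[v\text{ fails}\mid\text{past}]\le\exp\big(c_0\rho^2/4-c_0\mu_v^2/4\big).\tag{7}$$
This bound is trivial when $\mu_v<\rho$.

If $v$ does not fail, Lemma B.3(ii) gives
$$r_v^2\ge c_0\,\psi_v(\mu_v^2/4)\ge\tfrac{c_0}4\,\psi_v(D_v(r^2))>0.$$
In particular $Y_v\notin A_v$. On $E$, the set of failing calls therefore contains $O$.

Fix $S\supseteq O$. Suppose that the failures preceding $v$ are exactly the members of $S$ preceding $v$. Lemma B.2, with $t=r^2$ and $\eta=c_0/4$, gives $\mu_v^2\ge c_0^2D_v(t^S)/64$. Applying Eq. 7 successively at the members of $S$ yields
$$\Pr[\text{the failing set is }S]\le\exp\big(c_0n\rho^2/4-c_0^3\,\mathrm{Cut}/256\big).$$
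Summing over at most $2^n$ sets gives $\mathcal L_{x'}(E)\le\exp(Cn\log(2n)-c\,\mathrm{Cut})$. Eq. 5 completes the proof. □

### B.4 Confidentiality Lower Bound

In this subsection $D_v(t)=\sum_u a_{uv}t_u$. For a call $u$, put $\varphi_u(D)=1-e^{-\sqrt{D/m_u}}$, so that $0.63\,\psi_u\le\varphi_u\le\psi_u$. For a source, put $\varphi_u(D)=\mathbf 1[D>0]$.

#### B.4.1 Unfolding the Square Roots

We give each node $u$ a finite set $\Sigma_u$ of weighted *symbols*, and write $w(R)$ for the total weight of a set $R$ of symbols. We also construct a random subset $\mathbf A_u\subseteq\Sigma_u$ with
$$\Pr[\mathbf A_u\cap R\ne\emptyset]=\varphi_u(w(R))\qquad\text{for all }R\subseteq\Sigma_u.\tag{8}$$

A source has one symbol of weight 1, and $\mathbf A_u=\Sigma_u$.

The symbols of a call $v$ are the pairs $(u,A)$ with $u\to v$ and $\emptyset\ne A\subseteq\Sigma_u$. Such a symbol has weight $a_{uv}\Pr[\mathbf A_u=A]$ and receives an arc from each member of $A$. Symbols of different nodes are regarded as distinct.

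To define $\mathbf A_v$, let $\Lambda$ have the positive $\frac12$-stable law, for which $\mathbb Ee^{-\lambda\Lambda}=e^{-\sqrt\lambda}$. Given $\Lambda$, include each $j\in\Sigma_v$ independently with probability $1-e^{-\Lambda w(j)/m_v}$. The probability of missing $R$ is then $\mathbb Ee^{-\Lambda w(R)/m_v}$, which proves Eq. 8.

It follows that, for any set $R$ of symbols,
$$w\{j\in\Sigma_v: j\text{ receives an arc from }R\}=\sum_{u\to v}a_{uv}\,\varphi_u\big(w(R\cap\Sigma_u)\big).\tag{9}$$

**Lemma B.4 (Large flow).** *Give each call symbol capacity equal to its weight, and each source symbol infinite capacity. Then there is a flow of value at least $\mathrm{Cut}/13$ from source symbols to sink symbols.*

*Proof.* Let $U$ be a set of call symbols meeting every path from a source symbol to a sink symbol. Let $R$ be the set of symbols reachable from source symbols by paths avoiding $U$. Put $t_u=\varphi_u(w(R\cap\Sigma_u))$, which equals 1 at sources. Define
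$$S=\{\text{calls }v:\ w(R\cap\Sigma_v)\le D_v(t)/2\}.$$
No sink symbol lies in $R$, so $S\supseteq O$. At a call outside $S$,
$$t_v\ge0.63\,\psi_v(D_v(t)/2)\ge0.4\,\psi_v(D_v(t)).$$

By Eq. 9, the symbols of $v$ receiving an arc from $R$ have total weight $D_v(t)$. Each of them lies in $R$ or in $U$. Lemma B.2 with $\eta=0.4$ now gives
$$w(U)\ge\tfrac12\sum_{v\in S}D_v(t)\ge0.08\sum_{v\in S}D_v(t^S)\ge\mathrm{Cut}/13.$$
The ordinary max-flow min-cut theorem finishes the proof. □

#### B.4.2 Projecting the Flow

Fix the flow from Lemma B.4. Each symbol path projects to a source-to-sink path $p$ of the workflow. Let $f_p$ be the total flow projecting to $p$, so that $\sum_pf_p\ge\mathrm{Cut}/13$.

For a symbol $j$, let $\Pi_j$ be the set of projections of the positive-flow paths through $j$. For a set $J$ of workflow paths, define
$$d_u(J)=w\{j\in\Sigma_u:\Pi_j\cap J\ne\emptyset\}.$$

**Lemma B.5.** *For every call $v$ and every set $J$ of source-to-sink paths,*
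$$\sum_{p\in J:\ v\in p}f_p\ \le\ d_v(J)\ \le\ \sum_{u\to v}a_{uv}\,\varphi_u(d_u(J)).$$

*Proof.* Let $R=\{j:\Pi_j\cap J\ne\emptyset\}$. All the flow counted on the left passes through $R\cap\Sigma_v$, whose capacity is $d_v(J)$. Each symbol in $R\cap\Sigma_v$ lies on a positive-flow path projecting into $J$. Its predecessor on that path also lies in $R$, so Eq. 9 gives the upper bound. □

#### B.4.3 Assembly of the Leaking Workflow

*Proof of Theorem 2.2(c).*

**Step 1: Encode the secret.** Set $\kappa=c_0^2/4$ and $\varepsilon=1/(8nN)$. The secret is $s=(s_p)_p$, where the $s_p$ are independent and uniform on
$$K_p=1+\lfloor\varepsilon e^{c_0\kappa f_p}\rfloor$$
values. Write $J(s,s')=\{p:s_p\ne s'_p\}$.

Each source $u$ holds the coordinates $s_p$ of the paths starting at $u$. Its distinct values are embedded at mutual distance 1. Let $A_u(s)$ be the singleton containing its value.

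For a call $v$, let $\mu_v(s)$ be the concatenation, over $j\in\Sigma_v$, of $\sqrt{\kappa w(j)/2}$ times the one-hot encoding of $(s_p)_{p\in\Pi_j}$. Then
$$\|\mu_v(s)-\mu_v(s')\|^2=\kappa\,d_v(J(s,s')).\tag{10}$$
Apply Lemma B.3 with $m=m_v$ to the finite set $F_v$ of these vectors, and put
$$A_v(s)=\bigcap_{\nu\in F_v\setminus\{\mu_v(s)\}}\mathcal T_v(\mu_v(s),\nu).$$

For every node $u$, all $y\in A_u(s)$, and all $y'\in A_u(s')$,
$$\|e_u(y)-e_u(y')\|^2\ge c_0\sqrt\kappa\;\varphi_u\big(d_u(J(s,s'))\big).\tag{11}$$
This is trivial when $d_u(J(s,s'))=0$. Otherwise it follows at calls from Lemma B.3(ii) and Eq. 10, and at sources from the fact that $y\neq y'$.

**Step 2: Construct the calls.** Say that an input $z$ of $v$ is *typical for* $s$ if $z_u\in e_u(A_u(s))$ for every parent $u$. Suppose $z$ is typical for $s$ and $z'$ is typical for $s'$. Eq. 11, Lemma B.5, and Eq. 10 give
$$\sum_{u\to v}a_{uv}\|z_u-z'_u\|^2\ge c_0\sqrt\kappa\,d_v(J(s,s'))=2\|\mu_v(s)-\mu_v(s')\|^2.$$
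The map $z\mapsto\mu_v(s)$ is therefore well defined on typical inputs. It is $1/\sqrt2$-Lipschitz for the Hilbert norm whose square appears on the left.

Extend this map to all inputs by Kirszbraun's theorem. Then project its values onto the convex hull of $F_v$, which preserves the Lipschitz bound. Let $v$ sample from $G_\mu$ with the resulting mean. By Eq. 6, $M_v\preceq\frac23\bigoplus_ua_{uv}I$ everywhere.

**Step 3: Bound the errors.** Fix $s$, and suppose that the input of $v$ is typical for $s$. The vector $\mu_v(s)$ depends only on the coordinates of paths through $v$. Every other member of $F_v$ is thus $\mu_v(s')$ for some $s'$ such that $J=J(s,s')$ is a nonempty set of paths through $v$.

For a given $J$, the number of such $s'$ is
$$\prod_{p\in J}(K_p-1)\le\varepsilon^{|J|}\exp\Big(c_0\kappa\sum_{p\in J}f_p\Big).$$
By Lemma B.3(i), Eq. 10, and Lemma B.5, each corresponding test fails with probability at most $\exp(-c_0\kappa\sum_{p\in J}f_p)$. Consequently,
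$$\Pr[Y_v\notin A_v(s)]\le(1+\varepsilon)^N-1\le2N\varepsilon=\frac1{4n}.$$
With probability at least $3/4$, every call therefore lands in its set $A_v(s)$.

**Step 4: Decode.** Suppose $s\ne s'$, and choose $p\in J(s,s')$. Then $K_p\ge2$, so $f_p>0$. At the sink $v$ where $p$ ends, Lemma B.5 and Eq. 11 show that $A_v(s)$ and $A_v(s')$ are disjoint. The sinks thus determine $s$ with probability at least $3/4$.

Since $K_p\ge\varepsilon e^{c_0\kappa f_p}$, Fano's inequality gives
$$\mathrm{Conf}\ge\frac34\Big(\frac{c_0\kappa}{13}\,\mathrm{Cut}-N\log(8nN)\Big)-\log2.\qquad\square$$

## C Long Trajectories: Full Proofs

*Proof of Theorem 3.2(i) and (iii).* Take $S=O$, and let $D_i$ be the value of $D_v(t^S)$ at the $i$-th call. Then $D_1=a$ and
$$D_{i+1}\le a\sqrt{D_i/m}=\sqrt{\Gamma D_i}.$$
Hence $D_n\le\Gamma(m/a)^{2^{1-n}}$, and Theorem 2.2(a) proves (i).

Apply (i) to any $n_0$ consecutive calls, treating the preceding message as the source. Any two of the resulting output laws have divergence at most $(B+2)\Gamma/2$. By Eq. 5, their total variation distance is at most $1-\frac12e^{-(B+2)\Gamma/2}$. The largest such distance is submultiplicative under composition of kernels, which proves (iii). □

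**Lemma C.1.** *If $Y$ has $m$ independent segments and $f$ is 1-Lipschitz, then $\mathrm{Var}\,f(e(Y))\le m^{-1/2}$.*

*Proof.* Let $g=f\circ e$, and let $\theta$ be a median of $g(Y)$. Let $h(y)$ be the least number of segments that must be changed to reach $\{g\le\theta\}$. Then $(g-\theta)_+^2\le h/m$.

Changing one segment changes $h$ by at most 1, so the Efron–Stein inequality gives $\mathrm{Var}\,h\le m/4$. Since $h=0$ with probability at least $1/2$, Cauchy–Schwarz gives $(\mathbb Eh)^2\le\frac12\mathbb Eh^2$. Thus $(\mathbb Eh)^2\le\mathrm{Var}\,h\le m/4$, and $\mathbb E(g-\theta)_+^2\le1/(2\sqrt m)$. Adding the same bound for $-g$ proves the claim. □

*Proof of Theorem 3.2(ii).* Fix an event $E$ of the last message. Let $f_i(z)$ be its probability when call $i$ receives input $z$. By Eq. 1 and Eq. 3, $\mathrm{Lip}(f_n)\le\frac12\sqrt a$.

We have $f_i(z)=\mathbb E f_{i+1}(e(Y))$ with $Y\sim P_i(z)$. Eq. 3 and Lemma C.1 therefore give
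$$\mathrm{Lip}(f_i)\le\sqrt a\,m^{-1/4}\,\mathrm{Lip}(f_{i+1})=\Gamma^{1/4}\,\mathrm{Lip}(f_{i+1}).$$
Iterating and using that the source has diameter at most 1 proves the bound. □

*Proof of Theorem 3.2(iv).* Messages lie in $\{\pm1\}^m$, with $e(y)=y/(2\sqrt m)$. Set $\beta=a/(96m)$ and $K=\lfloor e^{\beta^2m/96}\rfloor$.

A Hamming ball of radius $m/4$ contains at most an $e^{-m/8}$ fraction of the cube. We can therefore greedily choose words $b_1,\dots,b_K$ at mutual Hamming distance at least $m/4$. Let $I_{ss'}$ be the set of positions where $b_s$ and $b_{s'}$ differ, and put
$$A_s=\Big\{y:\ \sum_{i\in I_{ss'}}b_{s,i}\,y_i\ge\tfrac\beta2|I_{ss'}|\ \text{ for all }s'\ne s\Big\}.$$
Words in $A_s$ and $A_{s'}$ differ in at least $\beta|I_{ss'}|/2\ge\beta m/8$ positions. Their embeddings are thus at distance at least $r=\sqrt{\beta/8}$.

Each call emits independent signs with mean vector
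$$\beta\sum_s b_s\,\big(1-3\,\mathrm{dist}(z,e(A_s))/r\big)_+.$$
The supports of the summands are at mutual distance at least $r/3$, so they remain disjoint after narrow smoothing. The Jacobian therefore has rank at most one and squared Frobenius norm at most $9\beta^2m/r^2=72\beta m$. It follows that $\operatorname{tr}M\le96\beta m=a$.

Let the source be $b_s\in A_s$, with $s$ uniform. An input in $A_s$ gives mean vector $\beta b_s$. By Hoeffding's inequality, the output leaves $A_s$ with probability at most $Ke^{-\beta^2m/32}$.

If $n\le e^{\beta^2m/96}$, the last message thus identifies $s$ except with probability $e^{-\beta^2m/96}$. Since $\beta^2m=\Gamma/96^2$, Fano's inequality gives $\mathrm{Conf}\ge c\Gamma$ once $\Gamma\ge C$. □

*Proof of Proposition 3.3.* A noisy segment embedding is a mixture of Gaussians $\mathcal N(\xi,I/m)$ whose centers are at squared distance at most $1/m$. Any two components have $\chi^2$-divergence at most $\exp(1)-1<2$. Hence $(\mathbb E_\xi g-\mathbb E_{\xi'}g)^2\le2\,\mathrm{Var}_{\xi'}g$ for every Lipschitz $g$.

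With $\xi,\xi'$ independent, the Gaussian Poincaré inequality gives
$$\mathrm{Var}\,g=\mathbb E\,\mathrm{Var}_\xi g+\tfrac12\mathbb E(\mathbb E_\xi g-\mathbb E_{\xi'}g)^2\le2\,\mathbb E\,\mathrm{Var}_\xi g\le\frac2m\,\mathbb E\|\nabla g\|^2.$$
This inequality tensorizes over the independent segments. A 1-Lipschitz function of the noisy message therefore has variance at most $2/m$, and so does its conditional expectation given the tokens. Repeating the proof of Theorem 3.2(ii) with this bound in place of Lemma C.1 gives a factor $\sqrt{2a/m}$ per call. □
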